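\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill\rule{2.5mm}{2.5mm}\par\medskip}
\newenvironment{rem}{\noindent{\bf Remark.}}{\par\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cs}{\widehat{C}}

\begin{document}

\title{A Short Proof of the Xu--Ge--Liu Bound for Secure Network Function Computation, in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the zero-error computation of a finite-field sum over a directed acyclic network, where keys are generated only at the sources and any $r$ edges must reveal nothing about the source messages. Xu, Ge and Liu stated that the capacity is at most $\min\{C_{min},(A_{min}-r)^+\}$. A five-node network shows that this is false for their definition of $A_{min}$. We prove the bound with a corrected parameter $A^*_{min}$, by one cut-and-paste step and one count. The proof needs no entropy calculation and no earlier theorem. We also show that, with keys of unrestricted size, the capacity is positive exactly when $r<A^*_{min}$. Hence no smaller parameter can be used. On every network for which the original statement holds at all security levels, the two parameters are equal and our theorem is that statement.
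\end{abstract}

\section{Introduction}
The subject of this paper is the rate at which a sum can be computed securely over a network. Source nodes of a directed acyclic graph hold independent uniform messages and private random keys, and every edge has unit capacity. A single sink must recover the sum of the messages without error. A wiretapper who reads any $r$ edges must learn nothing about the messages.

The main theorem of Xu, Ge and Liu \cite[Theorem 3.2]{XGL} bounds the capacity of this problem. Its idea is that the symbols on a cut may be masked by keys from other sources, so the wiretapper should also listen to the edges that deliver those keys. Our aim is an elementary proof of this bound. The statement printed in \cite{XGL} is false for some networks, so it cannot be proved word for word. We determine the networks on which it holds at all security levels, and give a short proof that covers all of them.

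\subsection{Related Works}
Secure network coding goes back to Cai and Yeung \cite{CY}. The model used here is due to Guang, Bai and Yeung \cite{GBY21,GBY22}, who gave cut-set upper bounds and linear codes. The bound of \cite{XGL} was proposed as an improvement on \cite{GBY21}. More recently, Zhou and Fu \cite{ZF} treated general target and security functions, and Xu, Chen and Ge \cite{XCG} treated vector linear ones. The upper bounds in \cite{XGL,GBY22,ZF,XCG} are derived by entropy calculations. Theorem 6 of \cite{XCG} again uses a cut together with a second edge set. We have not checked its hypotheses against our counterexample and make no claim about it.

Our tools are classical. Cut-and-paste is the rectangle argument of communication complexity \cite{KN}, which Chor and Kushilevitz \cite{CK} applied to private computation. The count is the usual one for perfect secrecy \cite{Sh}. The effect of edges crossing a cut backwards on secrecy capacity was studied by Huang et al.\ \cite{HHLK}. The graph condition behind $A^*_{min}$ appears, in terms of weak connectivity, in a conjecture of Li and Li \cite{LL} on hiding the sum of Gaussian sources. Our lower bound uses standard additive masking with a connectivity argument; compare the feasibility criterion of Zhao and Sun \cite{ZS} for secure summation.

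\subsection{Contributions and Organization}
The main contribution is the short proof of the corrected bound, Theorem~\ref{main}, for all networks and all codes, linear or not. The other results show that the correction is necessary and as small as possible. The proof of Theorem~\ref{main} uses none of them.

Section~\ref{s2} fixes the model and recalls the statement of \cite{XGL}. Section~\ref{s3} gives the counterexample, proves the corrected bound and compares the two parameters. Section~\ref{s4} constructs a secure code whenever $r<A^*_{min}$. Section~\ref{s5} concludes.

\section{Model and Preliminaries}\label{s2}
\subsection{Model and Secure Condition}
A network $\N=(V,E)$ is a finite directed acyclic graph, possibly with parallel edges. The nodes without incoming edges form the set $S$ of sources. The sink $\rho\notin S$ is the only node without outgoing edges, so every node has a path to $\rho$. For $A\subseteq E$ and $T\subseteq S$, let $R_A(T)$ be the set of nodes reachable from $T$ by a directed path avoiding $A$. Paths of length zero are allowed. We write $t^+=\max\{t,0\}$.

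In an $(l,n)$ code, source $\sigma$ holds $x_\sigma=(m_\sigma,k_\sigma)$, where $m_\sigma\in\F_q^l$ is its message and the key $k_\sigma$ lies in a finite set chosen with the code. All messages and keys are uniform and independent. We call $x=(x_\sigma)_{\sigma\in S}$ the \emph{input}. Each edge $e$ carries a word of $\F_q^n$, computed by a local encoding function from $x_\sigma$ if its tail is a source $\sigma$, and from the words entering its tail otherwise. By acyclicity, each input $x$ admits exactly one labelling of the edges that obeys all the local encoding functions. We denote it by $(g_e(x))_{e\in E}$ and put $g_A=(g_e)_{e\in A}$.

Substituting the local encoding functions backwards from a node $v$, and stopping at the sources and at the edges of a set $A$, gives the following fact.
\begin{quote}
$(*)$ The words on the edges entering or leaving $v$ are determined by $g_A(x)$ and by those $x_\sigma$ for which $v\in R_A(\{\sigma\})$.
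\end{quote}

The code is \emph{secure at level $r$} if two conditions hold. First, for every input, the sink computes $f=\sum_{\sigma\in S}m_\sigma$ from the words it receives. Second, $g_W(x)$ is independent of $(m_\sigma)_{\sigma\in S}$ for every $W\subseteq E$ with $|W|\le r$. The capacity $\Cs(\N,f,r)$ is the supremum of $l/n$ over such codes, and is $0$ if there is none.

\subsection{Existing Bounds}
For $C\subseteq E$, let $I_C$ be the set of sources all of whose paths to $\rho$ meet $C$. Let $J_C$ be the set of the other sources that have a path to $C$. We call $C$ a \emph{cut} if $I_C\ne\emptyset$. Let $C_{min}$ be the least size of a cut, and $D_{min}$ the least size of a cut that only one source can reach. The bounds of \cite{GBY21} are
\[
C_{min}-r\le \Cs(\N,f,r)\le\min\{C_{min},(D_{min}-r)^+\}.
\]
For each cut $C$, Xu, Ge and Liu take a smallest edge set $\widehat B$ meeting every path from $J_C$ to $C$, and define $A_{min}=\min_C|C\cup\widehat B|$. Their Theorem 3.2 asserts that
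\begin{equation}\label{old}
\Cs(\N,f,r)\le\min\{C_{min},(A_{min}-r)^+\}\qquad\text{for all } r\ge0.
\end{equation}
The definition leaves open whether a path to an edge includes that edge, whether $\widehat B$ may meet $C$, and how ties are broken. What we prove about $A_{min}$ holds under each of these conventions.

\section{A Corrected Upper Bound}\label{s3}
We first show by an example why \eqref{old} has to be changed.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,nd/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[nd] (a) at (0,2) {$\sigma_1$};
\node[nd] (b) at (3,0) {$\sigma_2$};
\node[nd] (v) at (3,2) {$v$};
\node[nd] (u) at (6,2) {$u$};
\node[nd] (t) at (6,0) {$\rho$};
\draw[->] (a) to[bend left=18] node[above]{$e_1,e_2,e_3$} (v);
\draw[->] (a) to (v);
\draw[->] (a) to[bend right=18] (v);
\draw[->] (b) to[bend left=18] node[left]{$e_4$} (v);
\draw[->] (b) to[bend right=18] node[right]{$e_5$} (v);
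\draw[->] (b) to[bend left=14] node[above]{$e_6$} (t);
\draw[->] (b) to[bend right=14] node[below]{$e_7$} (t);
\draw[->] (v) to node[above]{$e_8$} (u);
\draw[->] (u) to node[right]{$e_9$} (t);
\end{tikzpicture}
\caption{A network with $A_{min}\le2$ that admits rate $1$ at security level $2$.}\label{F1}
\end{figure}

\begin{example}\label{ex}
In Fig.~\ref{F1}, the cut $C=\{e_9\}$ has $I_C=\{\sigma_1\}$ and $J_C=\{\sigma_2\}$. Every path from $\sigma_2$ to $C$ uses $e_8$. Thus $A_{min}\le2$, and \eqref{old} gives $\Cs(\N,f,2)=0$.

However, let $\sigma_1$ have keys $a_1,a_2\in\F_q$ and let $\sigma_2$ have keys $b_1,b_2,b_3\in\F_q$. Consider the $(1,1)$ code
\begin{align*}
(g_{e_1},g_{e_2},g_{e_3})&=(a_1,\ a_2,\ m_1-a_1-a_2),\\
(g_{e_4},g_{e_5},g_{e_6},g_{e_7})&=(b_1,\ b_2,\ b_3,\ m_2-b_1-b_2-b_3),\\
g_{e_8}=g_{e_9}&=m_1+b_1+b_2 .
\end{align*}
Each of $v,u,\rho$ adds what it receives, and $\rho$ obtains $m_1+m_2$. The symbols on $e_1,\dots,e_8$ involve eight different nonempty sets of keys, so their key parts are pairwise linearly independent. Any two of these symbols are therefore uniform on $\F_q^2$, whatever the messages are. Since $e_9$ repeats $e_8$, the code is secure at level $2$. So \eqref{old} fails over every finite field.
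\end{example}

The step of \cite{XGL} that fails is its equation (12). Here it would say that the symbols on $\{e_8,e_9\}$ determine $m_1$. Its derivation treats the sources as still independent after conditioning on these symbols. But their data have already been mixed at $v$, before reaching $\widehat B=\{e_8\}$.

The following definition excludes such mixing. An edge set $A$ \emph{isolates} a nonempty set $I\subseteq S$ if
\[
\rho\notin R_A(I)\qquad\text{and}\qquad R_A(I)\cap R_A(S\setminus I)=\emptyset .
\]
For instance, the outgoing edges of a source isolate it. Let $A^*_{min}$ be the least size of an edge set that isolates some nonempty set of sources.

\begin{theorem}\label{main}
For every network $\N$ and every $r\ge0$, the sum $f$ over $\F_q$ satisfies
\[
\Cs(\N,f,r)\le\min\{C_{min},(A^*_{min}-r)^+\}.
\]
\end{theorem}

\begin{pf}
Fix an $(l,n)$ code secure at level $r$. Let $A$ isolate $I$, with $|A|=A^*_{min}$, and put $U=R_A(I)$.

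We claim that $g_A(x)$ determines $\sum_{\sigma\in I}m_\sigma$. Suppose $g_A(x)=g_A(x')$. Then $x$ and $x'$ give the same word on every edge with exactly one end in $U$. Indeed, such an edge that is not in $A$ cannot leave $U$, so it enters $U$. Its tail is not in $R_A(I)$, and it is not in $R_A(S\setminus I)$ because its head is not. By $(*)$, its word is determined by $g_A$.

We may therefore label the edges touching $U$ as under $x'$, and the edges touching $V\setminus U$ as under $x$. This labelling obeys every local encoding function for the input equal to $x'$ on $I$ and to $x$ on $S\setminus I$. Since $\rho\notin U$, the sink computes the same sum for this input as for $x$. Hence $\sum_{\sigma\in I}m'_\sigma=\sum_{\sigma\in I}m_\sigma$, as claimed.

Now choose $W\subseteq A$ with $|W|=\min\{r,|A|\}$, and a value $w$ taken by $g_W$. By security, every choice of messages occurs among the inputs with $g_W=w$. On these inputs, $\sum_{\sigma\in I}m_\sigma$ takes all $q^l$ values and is a function of $g_{A\setminus W}$. Thus $q^l\le q^{n|A\setminus W|}$, that is, $l/n\le(A^*_{min}-r)^+$.

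Finally, let $C$ be a cut and $\sigma\in I_C$, and vary $m_\sigma$ alone. The output of the sink takes $q^l$ values, and by $(*)$ it is a function of $g_C$. Thus $l/n\le|C|$.
\end{pf}

\begin{rem}
The argument in \cite{XGL} combines four conditional entropy identities, introduces an auxiliary global cut, and quotes the bound $C_{min}$ from the literature. The proof above needs none of this. It uses security only to know that an observation rules out no choice of messages.
\end{rem}

We now translate isolation into the notation of \cite{XGL}. Part 1 gives a hypothesis under which a pair $(C,B)$ may be used.

\begin{proposition}\label{compare}
The following hold in every network.
\begin{enumerate}
\item Let $C$ be a cut, and let $B$ meet every path from $J_C$ to the tail of an edge of $C$. If also $C$ meets every path from $I_C$ to the tail of an edge of $B$, then $C\cup B$ isolates $I_C$.
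\item $C_{min}\le A_{min}\le A^*_{min}\le D_{min}$.
\end{enumerate}
\end{proposition}

\begin{pf}
1) Put $A=C\cup B$. Clearly $\rho\notin R_A(I_C)$. Suppose that a node lies in both $R_A(I_C)$ and $R_A(\{\tau\})$, where $\tau\in S\setminus I_C$. A path from this node to $\rho$ must meet $A$. The tail of its first edge $e\in A$ also lies in both sets. If $e\in C$, then $\tau\in J_C$, contrary to the first hypothesis. If $e\in B$, the second hypothesis is violated.

2) The first inequality is immediate, and the last is part 1 with $B=\emptyset$. For the middle one, let $A$ isolate $I$, with $|A|=A^*_{min}$. Let $C$ consist of the edges of $A$ with tail in $R_A(I)$, and put $B=A\setminus C$. Every path from $I$ to $\rho$ has its first edge of $A$ in $C$. So $C$ is a cut and $J_C\subseteq S\setminus I$. A path from $S\setminus I$ to the tail of an edge of $C$ ends in $R_A(I)$, and therefore meets $A$. Its first edge of $A$ has its tail in $R_A(S\setminus I)$, and so lies in $B$. Hence $|\widehat B|\le|B|$ and $A_{min}\le|C|+|B|=A^*_{min}$.
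\end{pf}

\begin{example}
Both applications of the bound in \cite{XGL} follow from Theorem~\ref{main}. In Example 3.1 of that paper, with its edge numbering, take $C=\{e_7\}$ and $B=\{e_4\}$. No path leads from $I_C$ to $B$, so part 1 applies and the capacity at level $2$ is zero. In a multi-edge tree, where all outgoing edges of a node have the same head, a minimum cut $C$ consists of the outgoing edges of one node. Then $J_C=\emptyset$, so $A^*_{min}=C_{min}$. For the network of Fig.~\ref{F1} we have $A^*_{min}=3$, and the code of Example~\ref{ex} attains the bound of Theorem~\ref{main}.
\end{example}

\section{Lower Bound}\label{s4}
To see that Theorem~\ref{main} gives up no more of \eqref{old} than it must, we construct a code at every security level below $A^*_{min}$. We do not try to optimize its rate or its key size.

\begin{theorem}\label{lower}
If $r<A^*_{min}$, then for some $n$ there is a linear $(1,n)$ code for the sum over $\F_q$ that is secure at level $r$.
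\end{theorem}

\begin{pf}
A \emph{junction} is a pair of directed paths that start at two different nodes of $S\cup\{\rho\}$ and end at the same node. A path starting at $\rho$ has length zero. For each junction, each source at which one of its paths starts draws a fresh uniform key in $\F_q$ and sends it along that path. The common end node adds these one or two keys and, unless it is $\rho$, forwards the total to $\rho$ along a fixed path. Each source also sends to $\rho$, along a fixed path, its message minus the sum of all its keys. There are finitely many transmissions, and each is given its own coordinate of $\F_q^n$. The sink adds all the totals and all the masked messages, and obtains $f$.

Let $|W|\le r$. Form a graph on $S\cup\{\rho\}$ by joining the two starting nodes of every junction whose paths avoid $W$. A component not containing $\rho$ would be a set of sources isolated by $W$. Since $|W|<A^*_{min}$, the graph is connected.

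Let $L\subseteq\F_q^S$ be the subspace of message vectors $m$ such that $g_W(m,k)=0$ for some key vector $k$. Write $\mathbf 1_\sigma$ for the unit vector at $\sigma\in S$, and put $\mathbf 1_\rho=0$. Take a junction avoiding $W$, with starting nodes $\sigma\in S$ and $\tau$. Set $m_\sigma$ and the key of $\sigma$ for this junction equal to $1$. If $\tau\ne\rho$, set $m_\tau$ and the key of $\tau$ for this junction equal to $-1$. Set all other messages and keys to $0$. Every masked message and every forwarded total is then zero, so nonzero symbols occur only on the two paths. Thus $\mathbf 1_\sigma-\mathbf 1_\tau\in L$, and connectedness gives $L=\F_q^S$.

For each $m$ we can therefore choose $k_m$ with $g_W(m,k_m)=0$. By linearity, $g_W(m,k)=g_W(0,k-k_m)$. For uniform $k$, the distribution of this vector does not depend on $m$.
\end{pf}

\begin{corollary}\label{sharp}
Let $\N$ be a network and $a\ge0$ an integer. The inequality
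\[
\Cs(\N,f,r)\le\min\{C_{min},(a-r)^+\}
\]
holds for all $r\ge0$ if and only if $a\ge A^*_{min}$. In particular, \eqref{old} is true for $\N$ if and only if $A_{min}=A^*_{min}$, and in that case it is exactly Theorem~\ref{main}.
\end{corollary}

\begin{pf}
If $a\ge A^*_{min}$, apply Theorem~\ref{main}. If $a<A^*_{min}$, Theorem~\ref{lower} gives positive capacity at $r=a$. The last assertion follows because $A_{min}\le A^*_{min}$ by Proposition~\ref{compare}.
\end{pf}

\section{Conclusions}\label{s5}
The upper bound of Xu, Ge and Liu is false as printed, but it holds once $A_{min}$ is replaced by $A^*_{min}$. In that form it follows from two observations: the words on an isolating set determine a partial sum, and fixing $r$ of these words must leave every value of that sum possible. With keys of unrestricted size, $A^*_{min}$ is the first security level at which the capacity vanishes, so it is the best parameter for a bound of this form. We do not determine the exact capacity for $r<A^*_{min}$.

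\end{document}
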